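# On the Exceptional Parameters of an Elliptic Optimal Control Problem with Mixed Control-State Constraints

Claude

*Autonomous unpublished manuscript*

**Summary.** A semilinear elliptic control problem with the constraint $y_a\le\lambda u+y\le y_b$ is studied on a ball in two or three dimensions. If the equation is linear, Lagrange multipliers exist for all but countably many $\lambda$. We show that this does not extend to semilinear equations. Let $\sigma$ be the first Robin eigenvalue. Given a nonempty compact subset of $(-1/\sigma,0)$, we construct a smooth increasing nonlinearity and smooth bounds for which it is exactly the set of $\lambda$ where a global solution has no multipliers. For the nonlinearity $y^3$, with suitable bounds that jump across one sphere, multipliers fail on a whole interval. All examples have Slater points.

**Key words:** Semilinear elliptic equation, mixed constraints, Lagrange multipliers, resonance, inverse bifurcation problem

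**AMS subject classifications.** 49K20, 35J61, 34A55

## 1 Introduction

We investigate how the multiplier rule depends on the parameter $\lambda\ne0$ in the problem

$$
(\mathrm P)\quad\left\{\begin{array}{lr}
\text{minimize }\ J(y,u):=\frac12\|y-y_d\|^2+\frac\kappa2\|u\|^2&\\[2pt]
\text{subject to }\ -\Delta y+d(y)=u\ \text{ in }\Omega,\quad \partial_\nu y+y=0\ \text{ on }\Gamma&(1)\\[2pt]
\text{and }\ y_a\le\lambda u+y\le y_b\ \text{ a.e. in }\Omega.&(2)
\end{array}\right.
$$

Throughout, $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a ball of arbitrary radius $R$ about the origin, and $\Gamma$ is its boundary. The norm and inner product of $L^2(\Omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$. The function $d$ is smooth and nondecreasing, $\kappa>0$, $y_d\in L^2(\Omega)$, and $y_a\le y_b$ belong to $L^\infty(\Omega)$.

*Lagrange multipliers* of a solution $(\bar y,\bar u)$ are nonnegative functions $\mu_a,\mu_b\in L^\infty(\Omega)$ that satisfy, with some $p\in H^1(\Omega)\cap C(\bar\Omega)$,

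$$-\Delta p+d'(\bar y)p=\bar y-y_d+\mu_b-\mu_a,\qquad \partial_\nu p+p=0,\tag{3}$$
$$\kappa\bar u+p+\lambda(\mu_b-\mu_a)=0,\tag{4}$$
$$(\mu_a,y_a-\lambda\bar u-\bar y)=(\mu_b,\lambda\bar u+\bar y-y_b)=0.\tag{5}$$

Meyer and Tröltzsch [5] proved their existence under the following assumption on the control-to-state operator $G$.

**(R)** The operator $\lambda I+G'(\bar u)$ is injective on $L^2(\Omega)$.

This holds for $\lambda>0$. Since $G'(\bar u)$ has only countably many eigenvalues, one may expect that (R) excludes only countably many negative $\lambda$. However, $\bar u$ moves with $\lambda$, and an eigenvalue might move along with it. We therefore ask how large the *exceptional set*

$$\mathcal E:=\{\lambda\neq0:\ \text{some global solution of (P) has no Lagrange multipliers}\}$$

can be.

Rösch and Tröltzsch [6] obtained regular multipliers for more general mixed constraints under assumptions that include a linearized Slater condition. For $\lambda<0$, the substitution $v=\lambda u+y$ produces a nonmonotone state equation of the kind studied by Bonnans and Casas [2]. For such equations, Vexler [7] recently proved the multiplier rule whenever the inactive set has positive measure. He also gave an example in which it fails at a bang-bang solution [7, Remark 5.5]. That example concerns one fixed equation. We know of no earlier construction in which the rule fails for uncountably many values of $\lambda$.

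Let $\sigma>0$ be the first eigenvalue of the Robin Laplacian. We prove that every nonempty compact $K\subset(-1/\sigma,0)$ equals $\mathcal E$ for some smooth $d$ with $\inf d'>0$ and some smooth bounds $y_a<y_b$ (Theorem 2). Outside $K$, the multipliers can be made to blow up faster than any prescribed rate as $\lambda$ approaches $K$. The range of $K$ is optimal, because for such data $\mathcal E$ always has compact closure in $(-1/\sigma,0)$.

The phenomenon does not require a specially designed nonlinearity. For $d(y)=y^3$, the first nonlinearity tested in [5], we construct data for which $\mathcal E$ contains an interval (Theorem 3). Hence the multiplier rule of [5] cannot be extended to almost all $\lambda$, or to a dense set of $\lambda$, even if Slater points exist.

Theorem 2 rests on prescribing a curve of turning points of Ambrosetti–Prodi type [1]. The idea of recovering a nonlinearity from a bifurcation curve through an integral equation is known from Iwasaki and Kamimura [3] and Kamimura [4]. They prescribe a branch of solutions. We need a branch of *singular* solutions, together with control of the whole admissible set.

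*Remark 1.* Both constructions use radial symmetry, and we make no claim for other domains. The admissible controls are not assumed to be radial. The solutions without multipliers are isolated points of the admissible set, and (2) is active almost everywhere at them.

## 2 Standard tools

Let $A=-\Delta$ with domain $D(A)=\{y\in H^2(\Omega):\partial_\nu y+y=0\}$. Its first eigenfunction $\psi$, normalized by $\psi(0)=1$, is positive on $\bar\Omega$. We put $k=-1/\lambda$ and use $y\in D(A)$ as the unknown. Then

$$v=\lambda u+y=\Phi(y):=y-k^{-1}(Ay+d(y)),\qquad \Phi'(y)=\lambda L_y,\qquad L_y:=A+d'(y)-k.$$

Condition (R) means $\ker L_{\bar y}=\{0\}$. A *Slater point* is a state with $y_a+\varepsilon\le\Phi(y)\le y_b-\varepsilon$ for some $\varepsilon>0$.

By [5, Theorems 1 and 2], applied to $d-d(0)$, a global solution exists if there is an admissible state, and

$$\|y\|_\infty\le c_\Omega\|u-d(0)\|.\tag{6}$$

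The next lemma is the classical multiplier rule, specialized to (P).

**Lemma 1.** *If a global solution has no multipliers, then there is $\varphi\in\ker L_{\bar y}\setminus\{0\}$ such that $\bar v=y_a$ a.e. on $\{\varphi>0\}$ and $\bar v=y_b$ a.e. on $\{\varphi<0\}$.*

*Proof:* Let $V=\{v\in L^2(\Omega):y_a\le v\le y_b\}$. Suppose that no such $\varphi$ exists. Then no nonzero element of the finite-dimensional space $\ker L_{\bar y}$ is nonnegative on the convex cone $\mathbb R_+(V-\bar v)$. Hence this cone projects onto the whole kernel. Since the range of $L_{\bar y}$ is $(\ker L_{\bar y})^\perp$, we get
$$\Phi'(\bar y)D(A)-\mathbb R_+(V-\bar v)=L^2(\Omega).$$
Under this condition, the theorem of Zowe and Kurcyusz [8] yields $\mu\in L^2(\Omega)$ in the normal cone to $V$ at $\bar v$ with
$$(\bar y-y_d+\mu,w)+(\kappa\bar u+\lambda\mu,(A+d'(\bar y))w)=0\qquad\forall w\in D(A).$$
Thus $p=-\kappa\bar u-\lambda\mu$ lies in $D(A)$. As $\bar u$ is bounded by (2), so is $\mu$. Now $\mu_b=\mu_+$ and $\mu_a=\mu_-$ satisfy (3)–(5). □

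**Lemma 2.**

*(a) No $\lambda$ with $k<\sigma+\inf d'$ is exceptional. If $d$ is affine, $\mathcal E$ is at most countable.*

*(b) A global solution has multipliers if $k>0$ and there are $\hat y\in D(A)$ and $\varepsilon>0$ with*
$$y_a+\varepsilon\le\hat y\le y_b-\varepsilon,\qquad \|A\hat y+d(\bar y)+d'(\bar y)(\hat y-\bar y)\|_\infty<\varepsilon k.$$

*(c) If $\inf d'>0$, and $y_a<y_b$ are continuous on $\bar\Omega$, then $\mathcal E$ has compact closure in $(-1/\sigma,0)$.*

*Proof:* In (a), the kernel in Lemma 1 is trivial if $k<\sigma+\inf d'$. For affine $d$, it is trivial unless $k-d'$ is an eigenvalue of $A$.

In (b), the function
$$v=\bar v+\lambda L_{\bar y}(\hat y-\bar y)=\hat y-k^{-1}\big(A\hat y+d(\bar y)+d'(\bar y)(\hat y-\bar y)\big)$$
lies strictly between the bounds. A function $\varphi$ as in Lemma 1 would satisfy both $(\varphi,v-\bar v)>0$ and $(\varphi,v-\bar v)=0$.

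For (c), choose a smooth $\hat y\in D(A)$ strictly between the bounds. It is admissible for large $k$, so the global solutions are then uniformly bounded by (6). Now apply (a) and (b). □

For radial functions, a prime denotes $d/dr$. If $\Delta\varphi=c(r)\varphi$ with $\varphi\in D(A)$, and $\Delta W=c(r)W+g$, all functions being radial, then Green's formula gives

$$\int_\Omega g\varphi\,dx=|\Gamma|\,\varphi(R)\,\big(W'(R)+W(R)\big).\tag{7}$$

We also need a standard averaging argument.

**Lemma 3.** *Let $f_n(r,z,\pi)$, $n\in\mathbb N\cup\{\infty\}$, be measurable in $r\in[0,R]$ and smooth in $(z,\pi)$ on an open set $U$. Assume that $f_n$ and each of its $(z,\pi)$-derivatives are locally bounded on $U$, uniformly in $r$ and $n$. Assume further that $f_n(\cdot,z,\pi)\to f_\infty(\cdot,z,\pi)$ weakly-\* in $L^\infty(0,R)$.*

*Let $z_n$ be the radial solution of $\Delta z=f_n$, $z(0)=\alpha$. If $z_\infty$ exists on $[0,R]$ for $(\alpha,\pi)$ in a compact set, then so does $z_n$ for large $n$. Moreover, $z_n$ and $z_n'$ converge uniformly, together with all their $(\alpha,\pi)$-derivatives.*

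*Proof:* Cut off $f_n$ outside a neighborhood of the values of $z_\infty$, and write $z_n'(r)=\int_0^r(x/r)^{N-1}f_n\,dx$. Gronwall's lemma bounds each $(\alpha,\pi)$-derivative of $z_n$ in $W^{2,\infty}(0,R)$, uniformly in $n$. By the Arzelà–Ascoli theorem, subsequences converge in the stated sense. Since the $f_n$ are uniformly Lipschitz in $z$, we can pass to the limit in the integral. Uniqueness identifies the limit with $z_\infty$, so the cutoff is inactive for large $n$. □

## 3 Prescribed turning points

For $k>0$, the lower constraint in (2) is equivalent to $\mathcal N_k(y)\le0$, where
$$\mathcal N_k(y):=Ay+d(y)-ky+ky_a=k(y_a-\Phi(y)).$$
If $d$ is convex, the solvability of $\mathcal N_k(y)\le-t$ ends at a turning point. We show that the level $t$ of this point can be prescribed as a function of $k$.

**Theorem 1.** *Let $\sigma<k_1<k_2$. Let $h\in C^\infty(\mathbb R)$ be nonnegative and vanish on $(-\infty,\sigma/2]$. Assume that $|h''|\le1/4$ and*
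$$h_0:=\inf\{h(k):k\ge\sigma,\ k\notin(k_1,k_2)\}>0.$$
*Then there are a convex $d\in C^\infty(\mathbb R)$ with $0<\inf d'<k_1-\sigma$, a function $y_a\in C^\infty(\bar\Omega)$, constants $c,C>0$, and states $y_k\in D(A)$, $k\ge\sigma$, with $\|y_k\|_\infty+\|Ay_k\|_\infty\le C$ and the following properties.*

*(a) For $k\in[k_1,k_2]$, there is $\varphi_k\in D(A)$ with $c\le\varphi_k\le C$ and*
$$\mathcal N_k(y_k)=-h(k),\qquad L_{y_k}\varphi_k=0,\qquad (y_k-y_a,\varphi_k)=h'(k)\int_\Omega\varphi_k\,dx.\tag{8}$$
*The values of these $y_k$ lie in one compact subset of $(0,\infty)$, on which $d''>0$.*

*(b) For all other $k\ge\sigma$, we have $\mathcal N_k(y_k)\le-c$.*

*Proof:* Fix $\sigma<\eta_1<k_0<k_1$ and $k_3>k_2$, and put $q(y)=y^2/2-\sigma y$. Choose a smooth $d_0$ that equals $q$ on $[\eta_1,\infty)$, such that $0\le d_0''\le1$, $d_0''>0$ exactly on $(0,\infty)$, and $\int_0^{\eta_1}d_0''<\eta_1-\sigma$. Then $d_0\le q$ and $0<\inf d_0'<k_1-\sigma$.

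Set $s_*=k_0/2$ and $\gamma_0=k_0/(4k_3)$. For small $\theta>0$, we call $\{r<R-\theta\}$ the *core* and $\{R-\theta\le r\le R\}$ the *shell*. Take a smooth nonincreasing function $\gamma(r)$, defined slightly beyond $R$, with
$$\gamma=1\text{ in the core},\qquad \gamma(R)=-\gamma'(R)=\gamma_0,\qquad \gamma'\le-\gamma_0\ \text{ where }\gamma\le3/4.$$
The lower bound will be $y_a=\Delta\beta+\sigma\beta$, where $\beta$ is smooth, radial, and equal to $\gamma$ in the shell. For $y=k\beta+z$, we have
$$\mathcal N_k(y)=Az+f(r,z,k),\qquad f=d(k\beta+z)+\sigma k\beta-k^2\beta-kz.$$
Hence radial solutions of $\mathcal N_k(y)=-h(k)-t$ are found from
$$\Delta z=f(r,z,k)+h(k)+t,\qquad z(0)=\alpha,\tag{9}$$
by imposing the boundary condition. For $d=q$,
$$f=\tfrac12z^2-\sigma z+k(\beta-1)z+\tfrac12k^2\big((\beta-1)^2-1\big).\tag{10}$$
If $\beta-1$ oscillates with mean near $0$ and mean square $1$, then $k$ almost disappears from (10). We use this to obtain an approximate solution. The remaining error is then removed by changing $d$ on the values that $y$ takes near $\Gamma$.

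*(i) A limit problem:*
Let $f_\infty$ be the function $f$ with $d=d_0$, $\beta=\gamma$ in the shell, and let
$$f_\infty=\tfrac12z^2-\sigma z+\Psi(k)\quad\text{in the core}.$$
To determine $\Psi$, consider the equation
$$\Delta z=\tfrac12z^2-\sigma z+\tau\ \text{ in the core},\qquad \Delta z=f_\infty+h(k)\ \text{ in the shell},$$
with $z(0)=\alpha$. Put $S(\alpha,\tau,k)=z'(R)+z(R)$. By Lemma 3, as $\theta\to0$, the function $S$ converges with all derivatives to the corresponding function without a shell. This holds for small $(\alpha,\tau)$ and $k\in[\sigma/2,k_3+1]$.

Without a shell, $\alpha=\tau=0$ gives $z=0$ and $\partial_\alpha z=\psi$. Formula (7) then shows $S=S_\alpha=0$, $S_\tau>0$ and $S_{\alpha\alpha}>0$. By the implicit function theorem, $S=S_\alpha=0$ has a smooth solution $\alpha(k),\tau(k)$ for small $\theta$. It tends to zero with all derivatives as $\theta\to0$.

Choose $\chi\in C_c^\infty(\sigma/2,k_3+1)$, independent of $\theta$ and equal to one near $[k_0,k_3]$. Put $\Psi=\chi\tau-h$. For $k$ near $[k_0,k_3]$, the solution $z_k$ of (9) with $f=f_\infty$, $\alpha=\alpha(k)$, $t=0$ satisfies the boundary condition. So does $\varphi=\partial_\alpha z$.

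As $\theta\to0$, both $z_k$ and $\partial_kz_k$ tend to zero in $C^1[0,R]$, and $\varphi\to\psi$. We can therefore fix $\theta$ such that the following hold, the last three for $k\in[k_0,k_3]$:

- $|\Psi''|\le1/2$, and $\Psi(k)\le-h_0/2$ for $k\ge\sigma$, $k\notin(k_1,k_2)$;
- $\varphi>0$ on $\bar\Omega$, and $\min z_k>\eta_1-k_0$;
- $k\gamma+z_k>s_*$ where $\gamma\ge3/4$, and $(k\gamma+z_k)'<0$ where $\gamma\le3/4$;
- $s_0(k):=k\gamma_0+z_k(R)$ satisfies $s_0'>0$ and $0<s_0<s_*$.

*(ii) Oscillating bounds:*
Let $M$ be large and $p_M=(M-1)^{-2}$. For $y\le M(k_3+1)$, define
$$d_M(y)=d_0(y)+p_M^{-1}\Psi(y/M).$$
Beyond this point, multiply the second derivative of this expression by a smooth cutoff that vanishes for $y\ge M(k_3+2)$. Then $d_M$ is convex, it equals $d_0$ for $y\le M\sigma/2$, and $d_M''>0$ on $(0,M(k_3+1)]$. Moreover, with $C$ independent of $M$,
$$d_M'\le CM,\qquad d_M(y)\le q(y)+p_M^{-1}\Psi(y/M)\le q(y)+y^2/4.\tag{11}$$

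In the core, let $\beta_{M,n}$ be a smoothed radial square wave of period $1/n$. It takes the value $M$ on a fraction $p_M$ of each period and the value $1$ on the rest. The transitions take values in $[1,M]$, and their total length tends to zero as $n\to\infty$. We let $\beta_{M,n}=1$ near $r=0$ and $r=R-\theta$.

For $d=d_M$ and $\beta=\beta_{M,n}$, the function $f$ converges weakly-\* to a function $f_M$ as $n\to\infty$. In the core, $f_M$ is the mean of the values at $\beta=1$ and $\beta=M$, with weights $1-p_M$ and $p_M$. Near the solutions from (i), formula (10) gives
$$f_M=\tfrac12z^2-\sigma z+\frac{kz}{M-1}+\Psi(k+z/M)\ \text{ in the core},\qquad f_M=f_\infty\ \text{ in the shell}.$$
Thus $f_M\to f_\infty$. We apply Lemma 3 twice. If $n=n(M)$ is sufficiently large, the solutions $(z,z')$ of (9) converge as $M\to\infty$ to those of the limit problem, together with all derivatives with respect to $\xi=(\alpha,k,t)$.

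*(iii) Subsolutions:*
We claim that there is $c_0>0$, independent of large $M$, with
$$f_M(r,0,k)\le-c_0\qquad\text{for }k\ge\sigma,\ k\notin(k_1,k_2).$$
In the shell, (11) gives $f_M\le k^2\gamma(3\gamma/4-1)\le-\sigma^2\gamma_0/4$. In the core and for $k\le M\sigma/2$, we have $d_M(k)\le q(k)$, so (10) and (11) give $f_M\le\Psi(k)\le-h_0/2$. In the core and for $k\ge M\sigma/2$, (11) gives $f_M\le-(1-p_M)k^2/4+Ck\le-1$. This proves the claim.

Let $k_M^*=\sigma+\sup d_M'+1$, and put
$$z=A^{-1}\big(f_M(\cdot,0,k)-f(\cdot,0,k)\big).$$
The operator $A^{-1}:L^2(\Omega)\to C(\bar\Omega)$ is compact, and $f$ is Lipschitz in $k\in[\sigma,k_M^*]$ uniformly in $n$. Hence $z\to0$ uniformly in $x$ and in these $k$ as $n\to\infty$. After enlarging $n(M)$, we obtain, for $d=d_M$,
$$\mathcal N_k(k\beta+z)\le-c_0/2\qquad\text{for }k\in[\sigma,k_M^*]\setminus(k_1,k_2).\tag{12}$$

*(iv) The shooting map in the shell:*
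Let $\Sigma=s_0([k_0,k_3])$, and put $\xi_\infty(s)=(\alpha(k),k,0)$ for $s=s_0(k)$. Take $\xi$ near $\xi_\infty(s)$, and let $M$ be large or $M=\infty$. The function $y=k\beta+z$ stays above $s_*$ until it crosses this value in the shell, with negative slope. For $M=\infty$, only its restriction to the shell is used. Denote the pair $(r,y'(r))$ at the crossing by $X_M(\xi)$. Then $X_M\to X_\infty$ with all derivatives.

From this point on, we replace $d_0$ by $d_0+e$, where $e$ is continuous, small, and supported in $\Sigma$. We take $\eta=y$ as the independent variable. The pair $X=(r,w)$ with $w=y'$ solves
$$\frac{dX}{d\eta}=V(\eta,X,k,t)+e(\eta)\,(0,1/w),\qquad X(s_*)=X_M(\xi),\tag{13}$$
where
$$V=w^{-1}\big(1,\ d_0(\eta)-k\eta+ky_a(r)+h(k)+t-(N-1)w/r\big)$$
does not depend on $M$. The conditions $y(R)=s$ and $y'(R)+y(R)=0$ become
$$P(s,\xi):=X(s)-(R,-s)=0.$$
In (13), $e$ is not composed with an unknown. By Gronwall's lemma, replacing $e$ by $\tilde e$ therefore changes $P$, and each of its $\xi$-derivatives, by at most
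$$C\int_s^{s_*}|e-\tilde e|\,d\eta,\tag{14}$$
uniformly in $M$.

Consider first $M=\infty$, $e=0$ and $\xi=\xi_\infty(s)$. A variation $\delta y$ changes $P$ by an invertible linear function of $(\delta y(R),\delta y'(R))$, whose first component is $-\delta y(R)/y'(R)$. Since $\varphi(R)>0$, the first component $P^1_\alpha$ of $P_\alpha$ is nonzero. By (7), $\partial_ty$ violates the boundary condition, whereas $\varphi$ satisfies it. Hence $\det(P_\alpha,P_t)\ne0$.

Both properties persist for large $M$ and small $e$. The equation $P=0$ thus determines $\alpha$ and $t=F(s,k)$ locally, with
$$F_k=-\frac{\det(P_\alpha,P_k)}{\det(P_\alpha,P_t)},\qquad F_s=-\frac{\det(P_\alpha,P_s)}{\det(P_\alpha,P_t)}.$$

In the limit problem, we differentiate (9) twice with respect to $s$ and use (7). Along $s=s_0(k)$, this gives
$$F=F_s=0,\qquad F_{ss}\int_\Omega\varphi\,dx=-\varphi(R)^{-2}\int_\Omega\partial_z^2f_\infty\,\varphi^3\,dx<0.$$
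Differentiating along this curve yields $F_k=0$ and $F_{kk}=F_{ss}(s_0')^2<0$. Consequently, the system
$$P=0,\qquad\det(P_\alpha,P_k)=0$$
has an invertible Jacobian with respect to $\xi$, uniformly for $s\in\Sigma$. For large $M$ and small $e$, it has a unique solution $\xi_M(s;e)$ near $\xi_\infty(s)$. This solution obeys an estimate of the form (14), and $\xi_M(\cdot\,;0)\to\xi_\infty$ uniformly.

At this solution, $F_k=0$, and (13) gives $P_s=V+(0,1-e(s)/s)$. Hence $F_s=0$ is equivalent to
$$e(s)=T_M(e)(s):=\frac{s\,\det\big(P_\alpha,V+(0,1)\big)}{P_\alpha^1}.$$
Here $P_\alpha$ and $V$ are evaluated at $\xi_M(s;e)$, $\eta=s$ and $X=(R,-s)$.

*(v) Exact correction:*
The operator $T_M$ obeys an estimate of the form (14), and $\|T_M(0)\|_\infty\to0$ because $T_\infty(0)=0$. Let $\Sigma'\subset\operatorname{int}\Sigma$ be a compact interval with $s_0([k_1,k_2])$ in its interior. Take $\chi_1\in C_c^\infty(\operatorname{int}\Sigma)$ with $0\le\chi_1\le1$ and $\chi_1=1$ on $\Sigma'$.

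We solve the Volterra equation $e=\chi_1T_M(e)$ by Picard iteration, starting from zero. The $j$-th increment is bounded by $\|T_M(0)\|_\infty(Cs_*)^j/j!$. For large $M$, we obtain a solution $e_M$, and $\|e_M\|_\infty\to0$.

If $e\in C^l$, then (13) shows that $P$ and its $\xi$-derivatives are of class $C^{l+1}$. The same follows for $\xi_M$ and $T_M(e)$, with bounds that depend on $\|e\|_{C^l}$ but not on $M$. By induction, $e_M$ is smooth and bounded in every $C^l$. By interpolation, $e_M\to0$ in $C^2$.

For $s\in\Sigma'$, both $F_s$ and $F_k$ vanish at $\xi_M(s;e_M)$. The $t$-component of this curve is therefore a constant $t_M$, and $t_M\to0$. Its $k$-component converges uniformly to $s_0^{-1}$, so it covers $[k_1,k_2]$. We fix a large $M$ and define
$$d=d_M+e_M+t_M.$$
Since $\min_\Sigma d_0''>0$, this function is convex with $d''>0$ on $(0,M(k_3+1)]$. The infimum and supremum of $d'$ are those of $d_M'$.

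For $k\in[k_1,k_2]$, choose a corresponding $s\in\Sigma'$, and let $y_k$ be the associated solution. Its values lie in $[\min\Sigma,M(k_3+1)]$. It belongs to a smooth family $y(\cdot\,;s,k)$ in $D(A)$ with
$$\mathcal N_k(y)=-h(k)-F(s,k)+t_M,\qquad y(R)=s.$$
This gives the first identity in (8).

Since $F_s=0$, the function $\partial_sy$ belongs to $\ker L_{y_k}$ and is a nonzero multiple of $\varphi_k:=\partial_\alpha y$. For large $M$, the function $\varphi_k$ is uniformly close to the positive function $\varphi$ from (i). Since $F_k=0$, differentiation in $k$ gives
$$L_{y_k}\partial_ky=y_k-y_a-h'(k).$$
Testing with $\varphi_k$ completes (8). The uniform bounds follow from the compactness of $\Sigma'$.

Finally, we may assume $\|e_M\|_\infty+|t_M|\le c_0/4$. Then (12) proves (b) for $k\le k_M^*$. For $k\ge k_M^*$ and $C'>0$, we have
$$\mathcal N_k(C'\psi)\le-(k/k_M^*)\,C'\psi+d(0)+ky_a.$$
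Thus $y_k=C'\psi$ works for one sufficiently large $C'$. □

## 4 Arbitrary compact exceptional sets

We now return to the control problem.

**Theorem 2.** *Let $K\subset(-1/\sigma,0)$ be nonempty and compact. Let $\kappa>0$, $y_d\in L^2(\Omega)$, and a nondecreasing function $\omega:(0,\infty)\to(0,1]$ be given. Then there are $d\in C^\infty(\mathbb R)$ with $\inf d'>0$, a function $y_a\in C^\infty(\bar\Omega)$, and a constant $y_b>\max y_a$ with the following properties.*

*(a) For every $\lambda\ne0$, (P) has a Slater point.*

*(b) For $\lambda\in K$, (P) has exactly one global solution. It violates (R) and has no Lagrange multipliers.*

*(c) For $\lambda\notin K\cup\{0\}$, every global solution has Lagrange multipliers. If $\lambda$ is sufficiently close to $K$, they all satisfy*
$$\|\mu_b-\mu_a\|\ge1/\omega(\operatorname{dist}(\lambda,K)).$$

*In particular, $\mathcal E=K$.*

*Proof:*

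*(i) Choice of the data:*
Let $\mathcal K=\{-1/\lambda:\lambda\in K\}$, and choose $k_1>\sigma$ and $k_2$ with $\mathcal K\subset(k_1,k_2)$. Take $h$ as in Theorem 1, with zero set $\mathcal K$ in $[\sigma,\infty)$, such that
$$h(k)\le\operatorname{dist}(k,\mathcal K)\,\omega(\operatorname{dist}(-1/k,K))^2\qquad\text{on }[k_1,k_2]\setminus\mathcal K.\tag{15}$$
Such a function is obtained by summing bump functions with sufficiently small coefficients.

Apply Theorem 1 and put $m=\inf d'$. For $\Theta>0$, replacing $(d,y_a,y_k,h)$ by $(\Theta d(\cdot/\Theta),\Theta y_a,\Theta y_k,\Theta h)$ preserves its conclusions. It changes (15) only by a constant factor. Taking $\Theta$ large, we may assume
$$(y_k-y_d,\varphi_k)\ge1\qquad\text{for }k\in[k_1,k_2].\tag{16}$$

For all large constants $y_b$, the states $y_k$ are admissible and have uniformly bounded cost. By (6), there is $C_1\ge\sup_k\|y_k\|_\infty$ such that all global solutions with $k\ge\sigma$ satisfy
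$$\|\bar y\|_\infty+\|\bar u\|+\|\bar v\|\le C_1.\tag{17}$$
This constant does not depend on $y_b$. It is also unaffected by monotone changes of $d$ on $(C_1,\infty)$.

Choose a multiple $\hat y$ of $\psi$ with $\hat y\ge y_a+1$. By Lemma 2(b), there is $k_*>k_2$ such that multipliers exist for $k\ge k_*$, provided that $y_b\ge\hat y+1$. The number $k_*$ is likewise independent of $y_b$ and of these changes of $d$.

Now change $d$ smoothly on $(C_1,\infty)$ so that $d'\ge m$ everywhere and $d'=m$ for large arguments. It remains convex on $[-C_1,C_1]$. Since $k_1>\sigma+m$, a large multiple $\tilde y$ of $\psi$ satisfies $\mathcal N_k(\tilde y)\le-1$ for all $k\in\mathcal K$.

If $y_b$ is large, $\tilde y$ is a Slater point for $k\in\mathcal K$, and $y_k$ is one for all other $k\ge\sigma$. For $k<\sigma$, $k\ne0$, the operator $A+d(\cdot)-k$ is strongly monotone, so $\Phi(y)=(y_a+y_b)/2$ is solvable. This proves (a).

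*(ii) Existence of multipliers outside $K$:*
By Lemma 2(a) and the choice of $k_*$, only $k\in[\sigma,k_*]\setminus\mathcal K$ remains. Suppose that $\varphi$ is as in Lemma 1.

Assume first that $\varphi_-\ne0$. Testing $L_{\bar y}\varphi=0$ with $\varphi_-$, and using the Sobolev and Hölder inequalities, we find
$$\|\varphi_-\|_{L^4}^2\le Ck_*\|\varphi_-\|^2\le Ck_*|\{\varphi<0\}|^{1/2}\|\varphi_-\|_{L^4}^2,$$
where $C$ depends only on $\Omega$. Since $\bar v=y_b$ on $\{\varphi<0\}$, it follows that $\|\bar v\|\ge y_b/(Ck_*)$. We fix $y_b$ so large that this contradicts (17).

Hence $\varphi\ge0$ and $\varphi\,\mathcal N_k(\bar y)=0$. Convexity gives
$$0>(\varphi,\mathcal N_k(y_k))\ge(\varphi,\mathcal N_k(\bar y))+(\varphi,L_{\bar y}(y_k-\bar y))=0.$$
This contradiction proves the first part of (c).

*(iii) Behavior on and near $K$:*
Let $k\in[k_1,k_2]$, and let $\bar y$ be a global solution. We test $\mathcal N_k(\bar y)-\mathcal N_k(y_k)\le h(k)$ with $\varphi_k$. The linear part vanishes by (8). Since $d$ is convex on $[-C_1,C_1]$ and $d''>0$ on the values of $y_k$, we obtain
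$$c\|\bar y-y_k\|^2\le\big(\varphi_k,\ d(\bar y)-d(y_k)-d'(y_k)(\bar y-y_k)\big)\le Ch(k).\tag{18}$$
For $k\in\mathcal K$, this shows $\bar y=y_k$. The solution is thus unique, and (R) fails.

Suppose now that multipliers exist. Put
$$\mu=\mu_b-\mu_a,\qquad \varrho=(d'(\bar y)-d'(y_k))\varphi_k.$$
Then $(A+d'(\bar y))\varphi_k=k\varphi_k+\varrho$, and $\|\varrho\|\le C\sqrt{h(k)}$ by (18). We test (3) with $\varphi_k$ and insert $p=\mu/k-\kappa\bar u$ from (4). This gives
$$(\mu/k-\kappa\bar u,\ \varrho)=(\bar y-y_d+k\kappa\bar u,\ \varphi_k).\tag{19}$$

The control associated with $y_k$ is $u_k=k(y_k-y_a)-h(k)$. By (8) and (18),
$$(u_k,\varphi_k)=(kh'(k)-h(k))\int_\Omega\varphi_k\,dx,$$
$$(\bar u-u_k,\varphi_k)=(\bar y-y_k,A\varphi_k)+(d(\bar y)-d(y_k),\varphi_k)=O\big(\sqrt{h(k)}\big).$$
Since $h\ge0$, both $h$ and $h'$ vanish on $\mathcal K$. In view of (16), the right-hand side of (19) is at least $1/2$ on a neighborhood of $\mathcal K$.

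For $k\in\mathcal K$, the left-hand side of (19) is zero. This proves (b). For nearby $k\notin\mathcal K$, we get $\|\mu\|\ge c\,h(k)^{-1/2}-C$, and (15) completes the proof of (c). □

Together with Lemma 2(c), this determines the possible exceptional sets up to closure.

**Corollary 1.** *Consider all data with $\inf d'>0$ and continuous bounds $y_a<y_b$ on $\bar\Omega$. A nonempty set is the closure of $\mathcal E$ for some such data if and only if it is a compact subset of $(-1/\sigma,0)$.*

*Remark 2.* For affine $d$, equations (3) and (4) give $(\lambda I+G')\mu=-\kappa\bar u-G'(\bar y-y_d)$. As long as the optimal controls stay bounded, $\|\mu\|$ therefore grows at most like the inverse distance of $\lambda$ to the spectrum of $-G'$. Theorem 2(c) shows that no rate in terms of the distance to $\mathcal E$ holds for all nonlinearities, even if $\mathcal E$ is a single point.

## 5 The cubic nonlinearity

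So far, $d$ was adapted to $K$. Now we fix $d$ and adapt the gap between the bounds. The function $\bar v$ will switch from $y_a$ to $y_b$ on a sphere that moves with $\lambda$.

**Theorem 3.** *Let $d(y)=y^3$. There are $\kappa>0$, a smooth $y_d$, bounds $y_a,y_b\in L^\infty(\Omega)$ with $\inf(y_b-y_a)>0$, and an interval $I\subset(-1/\sigma,0)$ of positive length with the following properties. The bounds are continuous except for a jump across one sphere. For every $\lambda\in I$, (P) has a Slater point and exactly one global solution. This solution violates (R) and has no Lagrange multipliers.*

*Proof:* For any bounded $v$, the equation
$$Ay+y^3-ky+kv=0\tag{20}$$
has a solution, obtained by minimizing its coercive energy. Slater points therefore exist for every $\lambda\ne0$ as soon as the bounds are uniformly separated.

*(i) A reference state:*
The second radial eigenfunction of $A$, normalized to be one at the origin, has exactly one zero in $(0,R)$. Let $Y$ be smooth and radial, with support avoiding $0$, $R$ and this zero. We require that $Y$ has the sign of the eigenfunction wherever $Y\neq0$, and that it is nontrivial on both sides of the zero.

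Take $\zeta\in C_c^\infty(-1,1)$ with $\zeta\ge0$ and $\int\zeta^3=1$, and put
$$y^0=\varepsilon Y+B,\qquad B(r)=(\Lambda/\delta)^{1/3}\zeta((r-r_1)/\delta).$$
We choose first $\varepsilon$ small, then $\Lambda\ge1$ large, and finally $\delta$ small. The constants in $O(\cdot)$ and $\asymp$ do not depend on these three numbers.

Let $\bar k$ be the second radial eigenvalue of $A+3(y^0)^2$. Let $\varphi$ be its eigenfunction with $\varphi(0)=1$, and let $\bar\rho$ be the zero of $\varphi$. We write $L=A+3(y^0)^2-\bar k$, and $\Omega^-$, $\Omega^+$ for the regions $r<\bar\rho$, $r>\bar\rho$.

As $\delta\to0$, the functions $B$ and $B^2$ tend to zero in $L^1(0,R)$, while $B^3$ tends to a point mass $\Lambda$ at $r_1$. Hence $\bar k$, $\bar\rho$ and $\varphi$ converge, the last in $C^1$, to the quantities $k_\varepsilon,\rho_\varepsilon,\varphi_\varepsilon$ that belong to $\varepsilon Y$. It follows that
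$$\int_\Omega(\bar ky^0-2(y^0)^3)\varphi\,dx\ \to\ I_\varepsilon-2\Lambda\,|\partial B_{r_1}|\,\varphi_\varepsilon(r_1),\qquad I_\varepsilon\asymp\varepsilon,$$
where $|\partial B_r|$ is the area of the sphere of radius $r$. The limit changes sign on an interval of values $r_1$ with $\rho_\varepsilon-r_1\asymp\varepsilon/\Lambda$. For small $\delta$, we can therefore choose $r_1$ in this interval such that
$$\int_\Omega(\bar ky^0-2(y^0)^3)\varphi\,dx=0.\tag{21}$$
The support of $B$ then lies in $\Omega^-$, so
$$\varphi\,y^0\ge0\quad\text{in }\Omega.\tag{22}$$

Put $v^0=y^0-(Ay^0+(y^0)^3)/\bar k$. With a continuous positive function $g$ still to be chosen, define
$$y_a=v^0,\quad y_b=v^0+1\ \text{ in }\Omega^-,\qquad y_a=v^0-g,\quad y_b=v^0\ \text{ in }\Omega^+.$$

*(ii) Matching an inner and an outer solution:*
Let $y^-$ be the radial solution of the differential equation in (20) with $v=y_a$ and $y^-(0)=\alpha$. Let $y^+$ be the one with $v=y_b$ and $y^+(R)=-(y^+)'(R)=s\varphi(R)$. Put
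$$\xi=(\alpha,s,k),\qquad D(r,\xi)=y^-(r)-y^+(r),\qquad H=\nabla_\xi^2D,\qquad b=\nabla_\xi D'.$$
At $\bar\xi=(0,0,\bar k)$ and $r=\bar\rho$, these quantities do not depend on $g$, and $D=D'=0$.

Let $W^\pm$ be radial on $\Omega^\pm$, with $W^-$ regular at the origin and $W^+$ satisfying the boundary condition. Green's formula gives
$$c_*\big(W^-(\bar\rho)-W^+(\bar\rho)\big)=-\int_{\Omega^-\cup\Omega^+}(LW)\varphi\,dx,\qquad c_*=|\partial B_{\bar\rho}|\,|\varphi'(\bar\rho)|.\tag{23}$$

At $\bar\xi$, we have $\partial_\alpha y^-=\varphi$ on $\Omega^-$ and $\partial_sy^+=\varphi$ on $\Omega^+$. The derivatives $W^\pm=\partial_ky^\pm$ solve $LW=y^0-v^0$ and have the form
$$W=y^0/\bar k+U,\qquad LU=y^0-2(y^0)^3/\bar k,$$
where $U$ has zero initial data at $0$ and at $R$, respectively. By (21) and (23), $\nabla_\xi D(\bar\rho,\bar\xi)=0$.

The source $B^3$ has mass $\Lambda$ and lies at distance $O(\varepsilon/\Lambda)$ from $\bar\rho$. Variation of constants therefore gives $U=O(\varepsilon)$ on $\Omega^\pm$ and
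$$b=(\varphi'(\bar\rho),-\varphi'(\bar\rho),b_3),\qquad b_3\asymp\Lambda.$$

A second variation $w_2$ in the direction $\delta\xi$ satisfies $Lw_2=-6y^0w^2+2\,\delta k\,w$, where $w$ is the first variation. By (23), $H_{\alpha s}=0$ and
$$c_*H_{\alpha\alpha}=6\int_{\Omega^-}y^0\varphi^3\,dx\asymp\varepsilon,\qquad c_*H_{\alpha k}=\int_{\Omega^-}(6y^0W-1)\varphi^2\,dx\asymp-1.$$
The same estimates hold for $H_{ss}$ and $H_{sk}$, with integrals over $\Omega^+$. Furthermore,
$$c_*H_{kk}=\int_\Omega(6y^0W^2-2W)\varphi\,dx=O(\varepsilon).$$
Here the term $\int(y^0)^3\varphi\,dx$ is $O(\varepsilon)$ by (21), and the terms that are linear or quadratic in $B$ vanish as $\delta\to0$. Consequently,
$$H_{kk}-H_{\alpha k}^2/H_{\alpha\alpha}-H_{sk}^2/H_{ss}\asymp-1/\varepsilon.$$
For a fixed small $\varepsilon$, the matrix $H^{-1}$ is thus bounded independently of $\Lambda$, and $(H^{-1})_{kk}\asymp-\varepsilon$. Taking $\Lambda$ large, we arrive at
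$$g_0:=-\bar k^{-1}\,b\cdot H^{-1}b>0,\qquad (H^{-1}b)_k\ne0.\tag{24}$$

*(iii) Construction of the gap:*
Let $g$ be continuous with values in $[g_0/2,2g_0]$, and let $\rho\ge\bar\rho$ be close to $\bar\rho$. Since $H$ is invertible, $D(\rho,\cdot)$ has a unique critical point $\xi(\rho)$ near $\bar\xi$. It satisfies $\xi'=-H^{-1}b$. We impose the equation
$$g(\rho)=-k^{-1}\,b\cdot H^{-1}b\qquad\text{at }(\rho,\xi(\rho)).\tag{25}$$
Its right-hand side equals $g_0+O(\rho-\bar\rho)$, with a constant that now depends on the fixed reference state. By Gronwall's lemma, it changes by at most $C\int_{\bar\rho}^\rho|g-\tilde g|\,dr$ when $g$ is replaced by $\tilde g$. The contraction principle solves (25) on a short interval to the right of $\bar\rho$. We extend $g$ by a constant beyond this interval.

Put $D_*(\rho)=D(\rho,\xi(\rho))$. Then $D_*'=D'$ and $D_*''=D''-b\cdot H^{-1}b$. Subtracting the equations for $y^\pm$, we obtain
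$$D_*''=-\frac{N-1}{\rho}D_*'+\big((y^-)^2+y^-y^++(y^+)^2-k\big)D_*-kg-b\cdot H^{-1}b.$$
The last two terms cancel by (25). Since $D_*(\bar\rho)=D_*'(\bar\rho)=0$, it follows that $D_*\equiv0$.

Thus $y^-$ and $y^+$ join at $r=\rho$ to a state $y_\rho\in D(A)$. It solves (20) with $k=k(\rho)$ and $v=v_\rho$, where $v_\rho=y_a$ for $r<\rho$ and $v_\rho=y_b$ for $r>\rho$.

Both $\partial_\alpha y^-$ and $\partial_sy^+$ vanish at $\rho$. After multiplying the latter by a constant close to one, they join to a function $\varphi_\rho\in\ker L_{y_\rho}$. Hence (R) fails at $y_\rho$. As $\rho\to\bar\rho$, we have $y_\rho\to y^0$ uniformly and $\varphi_\rho\to\varphi$ in $C^1$. In particular, $\varphi_\rho$ is positive for $r<\rho$ and negative for $r>\rho$. By (24), $k'(\bar\rho)\ne0$, so the values $k(\rho)$ fill an interval.

*(iv) Global optimality:*
We claim that there is $\eta_0>0$ such that, for $\rho$ near $\bar\rho$ and $k=k(\rho)$, the only admissible state with $\|y-y^0\|\le\eta_0$ is $y_\rho$.

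Otherwise, there are $\rho_j\to\bar\rho$ and admissible states $y_j\ne y_{\rho_j}$ with $y_j\to y^0$ in $L^2(\Omega)$. Their controls are bounded in $L^2(\Omega)$ by (2). The states are therefore bounded in $H^2(\Omega)$ and converge uniformly. Put
$$w_j=y_j-y_{\rho_j},\qquad t_j=\|w_j\|,\qquad \delta_j=\Phi(y_j)-v_{\rho_j},\qquad\varphi_j=\varphi_{\rho_j}.$$
Admissibility gives $\varphi_j\delta_j\ge0$, and
$$L_{y_{\rho_j}}w_j+3y_{\rho_j}w_j^2+w_j^3+k(\rho_j)\delta_j=0.\tag{26}$$
We test (26) with $\varphi_j$ and use $\varphi_jy_{\rho_j}\to\varphi y^0$ together with (22). This yields
$$\int_\Omega|\varphi_j\delta_j|\,dx+\int_\Omega\varphi y^0w_j^2\,dx=o(t_j^2).\tag{27}$$

The $\delta_j$ are uniformly bounded, and $|\{|\varphi_j|\le x\}|\le Cx$ for $x>0$. As is standard in bang-bang control, we estimate
$$\|\delta_j\|_{L^1}\le Cx+x^{-1}\int_\Omega|\varphi_j\delta_j|$$
and optimize in $x$. By (27), $\|\delta_j\|_{L^1}=o(t_j)$.

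The operator $A^{-1}$ is compact on $L^2(\Omega)$ and, since $N\le3$, bounded from $L^1(\Omega)$ to $L^2(\Omega)$. By (26), a subsequence of $w_j/t_j$ converges in $L^2(\Omega)$ to some $w$ with $\|w\|=1$ and $Lw=0$. By (27), $w$ vanishes on a spherical shell where $\varphi y^0>0$. Its coefficients in spherical harmonics solve linear ordinary differential equations, so $w=0$. This contradiction proves the claim.

Now take $y_d=y^0$. Every admissible state other than $y_\rho$ has cost at least $\eta_0^2/2$. The controls $u_\rho=k(\rho)(y_\rho-v_\rho)$ are uniformly bounded. Hence $J(y_\rho,u_\rho)<\eta_0^2/2$ if $\kappa$ is small and $\rho$ is near $\bar\rho$. Then $y_\rho$ is the unique global solution.

*(v) Nonexistence of multipliers:*
We use the continuity argument that also appears in [7, Remark 5.5]. Let $\rho>\bar\rho$, and suppose that multipliers exist. By (4),
$$\mu_b-\mu_a=k\big(\kappa k(y_\rho-v_\rho)+p\big).$$
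The functions $y_\rho$ and $p$ are continuous. Hence $\mu_b-\mu_a$ jumps *down* by $\kappa k^2g(\rho)>0$ as $r$ increases through $\rho$. By (5), however, it is nonpositive for $r<\rho$ and nonnegative for $r>\rho$. This is impossible.

The theorem follows with $I=\{-1/k(\rho):\bar\rho<\rho<\bar\rho+\eta\}$ for a small $\eta>0$. □

## References

1. A. Ambrosetti and G. Prodi. On the inversion of some differentiable mappings with singularities between Banach spaces. *Ann. Mat. Pura Appl.*, 93:231–246, 1972.
2. J. F. Bonnans and E. Casas. Optimal control of semilinear multistate systems with state constraints. *SIAM J. Control and Optimization*, 27:446–455, 1989.
3. K. Iwasaki and Y. Kamimura. An inverse bifurcation problem and an integral equation of the Abel type. *Inverse Problems*, 13:1015–1031, 1997.
4. Y. Kamimura. A nonlinear integral transform and a global inverse bifurcation theory. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (5)*, 10:863–911, 2011.
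5. C. Meyer and F. Tröltzsch. On an elliptic optimal control problem with pointwise mixed control-state constraints. In *Recent Advances in Optimization*, Lecture Notes in Economics and Mathematical Systems 563, pages 187–204. Springer, 2006.
6. A. Rösch and F. Tröltzsch. On regularity of solutions and Lagrange multipliers of optimal control problems for semilinear elliptic equations with mixed pointwise control-state constraints. *SIAM J. Control and Optimization*, 46:1098–1115, 2007.
7. B. Vexler. Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations. arXiv:2611.36641, 2026.
8. J. Zowe and S. Kurcyusz. Regularity and stability for the mathematical programming problem in Banach spaces. *Applied Mathematics and Optimization*, 5:49–62, 1979.
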